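# Breaking the Dimension Barrier to Regret-Optimal Reinforcement Learning in Linear and Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, model-free learning becomes regret-optimal after $SA\,\mathrm{poly}(H)$ episodes. Function approximation should replace $SA$ by the feature dimension $d$. However, the best available regret-optimal method for linear MDPs needs $d^8H^5$ episodes. In kernel MDPs the effective dimension grows with the number $K$ of episodes, and the optimal exponent of $K$ has been posed as an open problem.

We give a polynomial-time model-free algorithm with regret
$$\widetilde O\Big(\sqrt{DH^3K\log A}+DH^4\log A\Big)$$
for every $K$, where $D$ is the effective dimension. The state space is arbitrary and the initial states are i.i.d. For linear MDPs, the minimax rate is reached after $\widetilde O(dH^5)$ episodes with polynomially many actions, and after $\widetilde O(d^2H^5)$ episodes with arbitrary action sets. Both thresholds have the optimal dependence on $d$. For kernel MDPs the regret is $\widetilde O(\mathrm{poly}(H)\sqrt{\gamma_KK\log A})$, where $\gamma_K$ is the maximum information gain. This is the rate of kernel bandits, and it answers the open problem for i.i.d. initial states. The main tool is an exploration scheme whose number of adaptive rounds has no polynomial dependence on the dimension or the accuracy.

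## 1 Introduction

Function approximation promises that the cost of reinforcement learning (RL) is governed by the dimension of a representation. This dimension is often comparable to the sample size, and for nonparametric representations it grows with the sample size. A guarantee that starts only after a high power of the dimension is uninformative in both cases.

### 1.1 Regret-optimal RL with function approximation? A dimension barrier

Consider $K$ episodes of a non-stationary MDP with horizon $H$ and rewards in $[0,1]$. The *burn-in cost* of an algorithm is the number of episodes after which its regret bound matches the minimax rate up to logarithmic factors.

**Regret lower bounds.** Tabular MDPs force regret of order $\sqrt{SAH^3K}$ once $K\gtrsim SAH$ (Domingues et al., 2021). They are linear MDPs with $d=SA$, so $\sqrt{dH^3K}$ is a lower bound for linear MDPs, even with two actions. With exponentially many actions the lower bound rises to $d\sqrt{H^3K}$ (Zhou et al., 2021). These rates beat the trivial bound $HK$ when $K\ge dH$ and $K\ge d^2H$, respectively.

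**Tabular MDPs.** Li et al. (2021) reduced the burn-in cost of regret-optimal model-free RL from $S^6A^4\mathrm{poly}(H)$ to $SA\,\mathrm{poly}(H)$. They named function approximation as a direction for future work. Zhang et al. (2025) removed the burn-in cost with a model-based method.

**Linear MDPs.** He et al. (2023) and Agarwal et al. (2023) attained the rate $d\sqrt{H^3K}$ up to large additive terms. Zhao et al. (2026) reduced the additive term to $d^5H^4$, which corresponds to a burn-in cost of $d^8H^5$.

**Kernel MDPs.** Here the role of $d$ is played by the information gain $\gamma_K$, which is typically a power of $K$. Every surplus power of the dimension, even in an additive term, can then change the exponent of $K$. The bound of Yang et al. (2020) is at least of order $\gamma_K\sqrt K$ and need not be sublinear. Kernel bandits admit regret $\widetilde O(\sqrt{\gamma_KK})$ (Valko et al., 2013). Vakili (2024) posed order-optimal regret for kernel MDPs as an open problem.

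| Setting | Reference | Regret | Burn-in cost |
|---|---|---|---|
| Tabular, model-free | Li et al. (2021) | $\sqrt{SAH^3K}+SAH^6$ | $SAH^9$ |
| Linear | Jin et al. (2020) | $\sqrt{d^3H^4K}$ | never optimal |
| Linear | Zanette et al. (2020), inefficient | $d\sqrt{H^4K}$ | never optimal |
| Linear | He et al. (2023) | $d\sqrt{H^3K}+d^7H^8$ | $d^{12}H^{13}$ |
| Linear | Zhao et al. (2026) | $d\sqrt{H^3K}+d^5H^4$ | $d^8H^5$ |
| Linear, any $A$ | **this work** | $d\sqrt{H^3K}+d^2H^4$ | $d^2H^5$ |
| Linear, polynomial $A$ | **this work** | $\sqrt{dH^3K}+dH^4$ | $dH^5$ |
| Kernel, polynomial $A$ | **this work** | $\mathrm{poly}(H)\sqrt{\gamma_KK}$ | n/a |

*Table 1. Logarithmic factors are omitted. Several earlier bounds allow adversarial initial states, whereas ours assume i.i.d. initial states.*

### 1.2 A preview of the contributions

This paper addresses the following question.

> *Can RL with function approximation be regret-optimal as soon as the sample size exceeds the dimension, up to factors of the horizon?*

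**Theorem (informal).** *In a linear or kernel MDP with effective dimension $D$, the algorithm* PowerMean-Advantage *has regret $\widetilde O(\sqrt{DH^3K\log A})$ as soon as $K\ge DH^5\log A$.*

Extra powers of the dimension usually arise because a regression target depends on the data used to fit it. Fresh data remove this dependence, but they are affordable only if there are few adaptive rounds. Greedy optimistic methods update their policy about $dH$ times. Standard policy optimization needs a number of rounds polynomial in the inverse accuracy. We use three ideas.

- **Power-mean exploration.** We replace the maximum over actions by a power mean and update exploration values multiplicatively. These values contract geometrically, so $\widetilde O(H\log A)$ rounds suffice.
- **Randomized quitting.** Before taking an apparently poor action, the explorer may switch to the current greedy policy. Its regret then shrinks in proportion to its exploration value.
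- **Tolerated failures.** Each update is small, so a confidence bound may fail in many rounds at the same pair. This keeps the additive term linear in $\log A$.

### 1.3 Related works

**Fresh data and experimental design.** The closest algorithm is that of Liu et al. (2023). It runs optimistic natural policy gradient on fresh on-policy data and needs $\widetilde O(d^2H^6/\varepsilon^3)$ episodes to find an $\varepsilon$-optimal policy. Designs built from mixtures of policies appear in Agarwal et al. (2020) and Wagenmaker and Jamieson (2022). Using independence to obtain dimension-free confidence radii goes back to Auer (2002).

**Variance reduction.** We use the reference-advantage decomposition (Sidford et al., 2018; Zhang et al., 2020; Li et al., 2021), with truncated updates in the spirit of Jin et al. (2024). Weighting samples by variance and by uncertainty follows Zhou et al. (2021) and He et al. (2023). Our momentum target resembles that of speedy Q-learning (Azar et al., 2011).

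**Bandits and online learning.** Our phase invariant follows Agarwal et al. (2014), and quitting is related to inverse gap weighting (Foster and Rakhlin, 2020). Potentials based on $p$-norms are classical (Gentile, 2003). Our reduction to finitely many states uses a rejection-sampling coupling similar to that of Haghtalab et al. (2021).

**Kernel RL.** Vakili and Olkhovskaya (2023) obtain order-optimal rates by partitioning the domain, under an assumption on how the eigenvalues scale on subdomains. We make no spectral assumption.

## 2 Problem formulation

**Finite-horizon MDPs.** An MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, kernels $P_h$, deterministic rewards $r_h\in[0,1]$ for $h\in[H]$, and an initial distribution $\rho$. Infinite action sets are treated in Section 3.3. We write $x=(s,a)$. For a function $f$ on $\mathcal S$, let $P_hf(x)$ and $\mathsf{Var}_hf(x)$ be its mean and variance under $P_h(\cdot\mid x)$.

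**Function approximation.** The learner knows a map $\phi$ from $\mathcal S\times\mathcal A$ to the unit ball of a separable Hilbert space, and a number $B\ge1$.

**Assumption 1.** For each $h$ there are a probability measure $\nu_h$, a map $\psi_h$ and a vector $\vartheta_h$, all unknown, such that $\|\psi_h(s')\|\le B$, $\|\vartheta_h\|\le B$ and
$$P_h(\mathrm ds'\mid x)=\langle\phi(x),\psi_h(s')\rangle\,\nu_h(\mathrm ds'),\qquad r_h(x)=\langle\phi(x),\vartheta_h\rangle .$$

In infinite dimension this is a *kernel MDP*. A *linear MDP* has $P_h(\cdot\mid x)=\sum_{i\le d}\phi_i(x)\mu_{h,i}$ for signed measures $\mu_{h,i}$. It satisfies the transition assumption with $\nu_h\propto\sum_i|\mu_{h,i}|$ whenever $B\ge\sum_i|\mu_{h,i}|(\mathcal S)$.

**Effective dimension.** Define
$$\Gamma(N)=\sup\Big\{\log\det\Big(I+\sum_ia_i\phi(x_i)\phi(x_i)^\top\Big):\ a_i\ge0,\ \sum_ia_i\le N\Big\},$$
where the sums are finite. The maximum information gain is $\gamma_n=\frac12\sup\log\det(I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top)$. Appendix E shows that
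$$\Gamma(aN)\le a\Gamma(N)\ \ (a\ge1),\qquad \Gamma(n)\le4\gamma_n,\qquad \Gamma(N)\le d\log(1+N)\ \text{ in dimension }d. \tag{1}$$

**Goal: regret minimization.** In episode $k$ the learner executes a policy $\pi^k$ from a fresh state $s_1\sim\rho$. Policies may be randomized and may use the history of the episode. Let $J(\pi)$ be the expected total reward, let $\pi^\star$ be optimal, and put
$$\mathsf{gap}(\pi)=J(\pi^\star)-J(\pi),\qquad \mathsf{Regret}(K)=\sum_{k=1}^K\mathsf{gap}(\pi^k).$$

**Notation.** We write $\|z\|_M^2=\langle z,Mz\rangle$, $[a]_+=\max\{a,0\}$ and $\mu[f]=\int f\,\mathrm d\mu$. In $\mathbb E^\pi\sum_hf_h$, each $f_h$ is evaluated at the pair visited at step $h$.

## 3 Algorithm and theoretical guarantees

Fix $\delta\in(0,1)$. The algorithm uses universal constants $C_0$ (large), $c_0$ (small) and $C_L$ (large), chosen in this order. Set
$$L=\Big\lceil C_L\log\frac{2HKB}\delta\Big\rceil,\qquad \iota=\lceil\log A\rceil+L,\qquad \xi=\frac1{16B^2H},\qquad \kappa=\frac{c_0}L .$$
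Let $D\ge\max\{1,\Gamma(HK/\xi)\}$ be known. The notation $\widetilde O$ hides powers of $L$ only.

*In the algorithm and its analysis, rewards are divided by $H$, so all values lie in $[0,1]$.* The results in Section 3.3 use the original scale.

### 3.1 Review: weighted regression with a median of groups

Fix a step $h$, a target $y(x,s')$, a weight function $v>0$ and a scale $\sigma>0$. From a group of step-$h$ transitions $(x_i,s_i')$, compute
$$\widehat\Lambda=\xi I+\sum_i\frac{\phi(x_i)\phi(x_i)^\top}{v(x_i)},\qquad \widehat w=\widehat\Lambda^{-1}\sum_i\frac{\phi(x_i)\,y(x_i,s_i')}{v(x_i)} .$$
The group proposes the interval $\langle\phi(x),\widehat w\rangle\pm4\sigma\|\phi(x)\|_{\widehat\Lambda^{-1}}$. Given $128k$ groups, let $\mathsf{Up}[y](x)$ be the median of the upper endpoints and $\mathsf{Lo}[y](x)$ the median of the lower endpoints.

### 3.2 The proposed algorithm: PowerMean-Advantage

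The algorithm runs in phases, each of which halves an accuracy parameter $\epsilon$. Whenever $Q_h$ is defined, we put $V_h(s)=\max_aQ_h(s,a)$ and $V_{H+1}=0$.

The subroutine Explore returns a *design*. It consists of a mixture policy $\bar\pi$, a number $n$ and operators $\Lambda_h$. A *long group* of the design is a set of $\lceil n\rceil$ fresh episodes of $\bar\pi$, and a *short group* has $\lceil n/H\rceil$. Long groups serve all steps at once, while each short group serves one step.

> **Algorithm 1: PowerMean-Advantage.** Start with $Q_h\equiv(H-h+1)/H$. For $\epsilon=1,\frac12,\frac14,\dots$, run the phase below. Its length is deterministic. If too few episodes remain, play greedily for $Q$ until the end.
>
> 1. Put $g_h(s,a)=V_h(s)-Q_h(s,a)$, $\ \alpha=\kappa\epsilon$ and $\theta=\min\{\alpha,\ c_0/(H^2L^3)\}$.
> 2. Obtain design $0$ from Explore with weights $v_h^0\equiv1$. Put $Q_h^0\equiv(H-h+1)/H$.
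> 3. For $j=1,\dots,j_\star=\lceil\log_2(4/\epsilon)\rceil$, with $c_j=2^{1-j}$:
>    - **(a) Variance.** Use $128\iota$ long groups of design $0$, with weights $1$ and $\sigma=1$, to compute
>    $$\widehat\sigma_{j,h}^2=\Big[\mathsf{Up}\big[(V^{j-1}_{h+1})^2\big]-\big[\mathsf{Lo}[V^{j-1}_{h+1}]\big]_+^2\Big]_++\frac1H .$$
>    - **(b) Design.** Obtain design $j$ from Explore with weights $v_h^j=\widehat\sigma_{j,h}^2+Hc_j^2$.
>    - **(c) Reference.** Use $128\iota$ long groups of design $j$, with weights $v_h^j$ and $\sigma=1$, to compute $\mathsf{Up}[r_h+V_{h+1}^{j-1}]$.
>    - **(d) Advantage.** For $h=H,\dots,1$, let $\Delta_{h+1}=V^{j-1}_{h+1}-V^j_{h+1}$. Compute $\mathsf{Lo}[\Delta_{h+1}]$ from $128\iota$ short groups of design $j$, with weights $v_h^j$ and $\sigma=H^{-1/2}$. Set
>    $$Q_h^j=\max\Big\{Q_h^{j-1}-\tfrac{c_j(H-h+1)}H,\ \min\big\{Q_h^{j-1},\ \mathsf{Up}[r_h+V_{h+1}^{j-1}]-\mathsf{Lo}[\Delta_{h+1}]\big\}\Big\}.$$
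> 4. Replace $Q$ by $Q^{j_\star}$.

**Power-mean exploration.** Put $p=2H\iota$, $\eta=1/p$ and $\alpha_t=(1-\eta/2)^t$. Let $R$ be the first $t$ with $\alpha_t\le\alpha$, and put
$$N_t=\lceil C_0D/(\theta\alpha_t)\rceil,\qquad m_t=\lceil C_0DH/\alpha_t\rceil .$$
Explore maintains operators $\Lambda_h$ and functions $G_h\in(0,1]$. They determine
$$u_h=\frac{\|\phi\|^2_{\Lambda_h^{-1}}}{v_h},\quad b_h=\frac{u_h}{u_h+\theta},\quad \Phi_h(s)=\Big(\frac1A\sum_aG_h(s,a)^p\Big)^{1/p},\quad W_h=G_h+\kappa g_h,$$
with $\Phi_{H+1}=0$. The bonus $b_h$ marks poorly covered pairs. The function $G_h$ estimates the chance of reaching such pairs, net of the penalty $\kappa g$.

The associated exploration policy takes action $a$ with probability
$$\pi_h(a\mid s)=\frac{G_h(s,a)^p}{A\,\Phi_h(s)^{p-1}\,W_h(s,a)} . \tag{2}$$
These probabilities sum to at most $\frac1A\sum_a(G_h/\Phi_h)^{p-1}\le1$. With the remaining probability the policy *quits*: it acts greedily for $Q$ at this step and all later steps.

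> **Algorithm 2: Explore$(v)$.** Start with $G_h^0\equiv1$ and $\Lambda_h=\xi I$. For $t=1,\dots,R$:
>
> 1. Let $\pi^t$ be the policy (2) built from $G^{t-1}$.
> 2. Repeat $L$ times. Put $\varphi_h=\sqrt{(1-b_h)/v_h}\,\phi$ with the current $b_h$. Run $\pi^t$ for $N_t$ episodes, and for each $h$ add $\iota^{-1}\sum_i\varphi_h(x_h^i)\varphi_h(x_h^i)^\top$ to $\Lambda_h$. Call the final bonus $b_h^t$.
> 3. Put $Y_{H+1}^t=0$. For $h=H,\dots,1$, set $\widehat Y_h^t=\mathrm{Evaluate}(\pi^t,h,Y^t_{h+1},m_t)$ and
> $$z_h^t=\min\Big\{1,\frac{b_h^t+\widehat Y_h^t}{W_h^{t-1}}\Big\},\quad G_h^t=(1-\eta+\eta z_h^t)\,G_h^{t-1},\quad Y_h^t=\frac{\Phi_h^t-(1-\eta)\Phi_h^{t-1}}\eta .$$
>
> Return $\{\Lambda_h\}$, $n=L\sum_tN_t/\iota$, and the mixture $\bar\pi$ that picks $\pi^t$ with probability proportional to $N_t$.

By construction, $0\le Y_h^t\le\Phi_h^{t-1}\le1$. The last subroutine estimates $P_hY$ on-policy and adapts to the unknown variance.

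> **Algorithm 3: Evaluate$(\pi,h,Y,m)$.** Start with $v_0\equiv1$. For $j=0,\dots,L$:
>
> 1. Draw $128L$ groups of $m$ fresh episodes of $\pi$. Keep the step-$h$ transitions of episodes that have not quit at or before step $h$.
> 2. Regress $Y$ and $Y^2$ with weights $v_j$ and $\sigma=2$.
> 3. Set $v_{j+1}=\min\big\{v_j,\ \big[\mathsf{Up}[Y^2]-[\mathsf{Lo}[Y]]_+^2\big]_++D/m\big\}$.
>
> Return the last $\mathsf{Up}[Y]$, clipped to $[0,1]$.

### 3.3 Main results

**Theorem 1.** *Under Assumption 1, for every $K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathsf{Regret}(K)\le C\Big(\sqrt{D\iota H^3KL^9}+D\iota H^4L^9\Big)$$
*for a universal constant $C$.*

Since the regret is also at most $HK$, it is $\widetilde O(\sqrt{D\iota H^5K})$ for every $K$.

Large or infinite action sets can be thinned. On the original scale, $Q_h^\star=\langle\phi,w\rangle$ with $\|w\|\le BH$. At each state, keep only a measurably chosen $1/(BHK)$-net of $\{\phi(s,a)\}_a$. This loses at most $1/K$ per step, and hence at most $H$ in total regret. In dimension $d$, a net with $(3BHK)^d$ points exists. Together with (1), this gives two corollaries.

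**Corollary 1 (linear MDPs).** *With $\mathfrak a=\min\{d,\log A\}$, the regret is $\widetilde O(\sqrt{d\,\mathfrak aH^3K}+d\,\mathfrak aH^4)$.*

**Corollary 2 (kernel MDPs).** *For every kernel and every $K$, the regret is $\widetilde O(BH^{7/2}\sqrt{\gamma_KK\log A})$.*

Several features of these bounds deserve comment.

- *Regret optimality and burn-in.* Corollary 1 matches the lower bounds of Section 1.1 once $K\ge dH^5$ for polynomial $A$, and once $K\ge d^2H^5$ for unrestricted $A$. These are the powers of $d$ at which the minimax rates first become nontrivial.
- *Nonparametric rates.* Consider a Matérn kernel of smoothness $\beta>1/2$ on $\mathcal S\times\mathcal A=[0,1]^{d_0}$. Its feature map is Hölder continuous, so a grid with $\log A=O(d_0L)$ is a valid net. Moreover $\gamma_K=\widetilde O(K^{d_0/(2\beta+d_0)})$ (Vakili et al., 2021). The regret therefore grows as $K^{(\beta+d_0)/(2\beta+d_0)}$, the exponent in the kernel bandit lower bound of Scarlett et al. (2017).
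- *Tabular MDPs.* With $d=SA$ the bound is $\widetilde O(\sqrt{SAH^3K}+SAH^4)$. For i.i.d. initial states this improves the additive term $SAH^6$ of Li et al. (2021), at the price of a factor $\widetilde O(H)$ in memory.
- *Memory and computation.* In dimension $d$, every regression is accumulated in one pass and no transition is retained. The algorithm stores $\widetilde O(d^2H^2\iota)$ numbers and spends $\widetilde O(Ad^2H\iota)$ amortized time per step. Tabular Gram matrices are diagonal, so there $d^2$ becomes $SA$. In infinite dimension, the usual Gram-matrix formulas give time polynomial in $K$, $H$ and $A$.

## 4 Analysis

### 4.1 Preliminaries: finitely many states and pointwise confidence

Our confidence bounds hold one pair at a time. The first lemma makes a union bound over states affordable.

**Lemma 1.** *It suffices to prove Theorem 1, with failure probability $\delta/4$, for MDPs that have $|\mathcal S|\le e^{L/4}$, rewards as in Assumption 1, and the following property:*
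$$\text{for every }f:\mathcal S\to[0,1],\quad P_hf=\langle\phi,w\rangle\ \text{ for some }\|w\|\le3B. \tag{3}$$

From now on we work with such an MDP. The features then span a finite-dimensional space.

**Lemma 2.** *Consider the regression of Section 3.1 with $128k$ groups, and condition on the sampled pairs. Suppose that:*

- *the next states are independent with laws $P_h(\cdot\mid x_i)$;*
- *$f(x)=\mathbb E[y\mid x]$ equals $\langle\phi(x),w\rangle$ with $\xi\|w\|^2\le\sigma^2$;*
- *$\mathrm{Var}(y\mid x_i)\le\sigma^2v(x_i)$ for every sampled pair.*

*Let $\ell(x)$ be the $96k$-th smallest of the norms $\|\phi(x)\|_{\widehat\Lambda^{-1}}$ over the groups. For each fixed $x$, with probability at least $1-e^{-k}$,*
$$f-8\sigma\ell\le\mathsf{Lo}[y]\le f\le\mathsf{Up}[y]\le f+8\sigma\ell\quad\text{at }x. \tag{4}$$

By (3) and the choice of $\xi$, the norm condition holds for all targets used below.

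### 4.2 Additional notation used in the proof

The symbol $\lesssim$ hides universal constants. They do not depend on $C_0$, $c_0$ or $C_L$, except in Step 4 below.

**Sizes.** We have $p/\alpha\le\sum_{t\le R}1/\alpha_t\le4p/\alpha$. Every executed phase therefore satisfies
$$K\ge L\sum_tN_t\ge\frac{2C_0D\iota HL}{\theta\alpha}. \tag{5}$$
Since $\theta\le\alpha$ and $C_L$ is large, this gives
$$\frac1\theta\le K,\qquad R\le5H\iota L,\qquad j_\star+1\le L,\qquad H\le n\le K,\qquad m_t(m_t+1)\le DHK. \tag{6}$$

**Likely events.** Call an event *likely* if its conditional probability given the past is at least $1-2e^{-L/4}$, provided the earlier likely events occurred. We use $O(HK)$ likely events, so they all hold with probability at least $1-\delta/4$. Note that $H|\mathcal S|Ae^{-\iota}\le e^{-L/4}$. Hence, for a regression with $128\iota$ groups and valid weights, it is likely that (4) holds at all pairs.

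**Supersolutions.** Call $Q$ a *supersolution* if $r_h+P_hV_{h+1}\le Q_h\le1$ for all $h$. Its *residual* is $e_h=Q_h-r_h-P_hV_{h+1}\ge0$. A supersolution dominates $Q^\star$, so $0\le g_h\le1$. Call it *$\epsilon$-accurate* if
$$\mathbb E^\pi\sum_he_h\le\epsilon+\tfrac12\mathsf{gap}(\pi)\qquad\text{for every policy }\pi .$$

### 4.3 Key properties of the subroutines

Let $\mu_h$ be the sub-probability law of the step-$h$ pair under an exploration policy, restricted to episodes that have not quit at or before step $h$.

**Lemma 3 (evaluation).** *Condition on the past at a call to Evaluate, and let $\widehat Y$ be its output.*

*(a) For each fixed $x$, $\ \mathbb P(\widehat Y(x)<P_hY(x))\le e^{-L/2}$.*

*(b) It is likely that $\mu_h\big[|\widehat Y-P_hY|\big]\lesssim\sqrt{\mu_h[\mathsf{Var}_hY]\,D/m}+D/m$.*

**Lemma 4 (designs).** *Consider a call to Explore with weights $v_h\ge1/H$. On likely events, the following hold for every $h$.*

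*(a) $\sum_tN_t\,\mu_h^t[b_h^t]\le6D\iota/\theta$, where $\mu_h^t$ corresponds to $\pi^t$.*

*(b) With weights $v_h$, every long group has $\widehat\Lambda\succeq\Lambda_h/16$, and every short group has $\widehat\Lambda\succeq\Lambda_h/(16H)$.*

The next lemma is the core of the paper. It says that exploration is cheap, and that it covers every policy to an accuracy proportional to that policy's estimated suboptimality.

**Lemma 5 (exploration).** *Suppose also that $0\le g_h\le1$. On likely events:*

*(a) $\kappa\,\mathbb E^{\pi^t}\sum_hg_h\lesssim L\alpha_t$ for every $t\le R$.*

*(b) For every policy $\pi$, the final functions $u_h$ satisfy*
$$\mathbb E^\pi\min\Big\{1,\sum_h\frac{u_h}\theta\Big\}\lesssim\alpha+\kappa\,\mathbb E^\pi\sum_hg_h .$$

### 4.4 Main steps of the proof

We work on the intersection of the likely events. We show by induction that $Q$ is an $\epsilon$-accurate supersolution when the phase with parameter $\epsilon$ begins. The initial $Q$ has $0\le e_h\le1/H$, so it is $1$-accurate.

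**Step 1: estimated and true gaps are comparable.** Telescoping gives
$$\rho[V_1]-J(\pi)=\mathbb E^\pi\sum_h(g_h+e_h).$$
We have $\rho[V_1]\ge J(\pi^\star)$. Applying the identity to the greedy policy, which has $g_h=0$, shows that $\rho[V_1]\le J(\pi^\star)+\epsilon$. Therefore every $\pi$ satisfies
$$\mathsf{gap}(\pi)\le2\epsilon+2\,\mathbb E^\pi\sum_hg_h,\qquad \mathbb E^\pi\sum_hg_h\le\epsilon+\mathsf{gap}(\pi). \tag{7}$$

**Step 2: a recursion for the residuals.** Let $u_h^j$ belong to design $j$, and let $e_h^j$ be the residual of $Q^j$. Suppose that $Q^{j-1}$ is a supersolution, as $Q^0$ is. Lemmas 2 and 4(b), together with $\sqrt u\le1/H+Hu$, give
$$\mathsf{Var}_hV_{h+1}^{j-1}\le\widehat\sigma^2_{j,h}\lesssim\mathsf{Var}_hV_{h+1}^{j-1}+\frac1H+Hu_h^0 . \tag{8}$$

The truncation in step (d) ensures $0\le\Delta_{h+1}\le c_j(H-h)/H$. Hence $\mathsf{Var}_h\Delta_{h+1}\le v_h^j/H$, and the weights in both (c) and (d) are valid. Each target is fixed before its groups are drawn. By Lemma 4(b), both regressions have $\sigma\ell\le4\sqrt{v_h^ju_h^j}$. Thus
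$$0\le\mathsf{Up}[r_h+V_{h+1}^{j-1}]-\mathsf{Lo}[\Delta_{h+1}]-(r_h+P_hV_{h+1}^j)\le64\sqrt{v_h^ju_h^j}.$$
Also $Q_h^{j-1}\ge r_h+P_hV_{h+1}^j$, so $Q^j$ is a supersolution. Using $P_h\Delta_{h+1}\le c_j(H-h)/H$, we get
$$e_h^j\le\max\Big\{e_h^{j-1}-\frac{c_j}H,\ 64\sqrt{v_h^ju_h^j}\Big\}.$$

By the AM-GM inequality,
$$64\sqrt{v_h^ju_h^j}\le64\,\widehat\sigma_{j,h}\sqrt{u_h^j}+64c_j\sqrt{Hu_h^j}\le\frac{c_{j+1}}H+C\Big(\widehat\sigma_{j,h}\sqrt{u_h^j}+H^2u_h^j\Big).$$
Since $e_h^0\le c_1/H$ and $c_{j_\star+1}\le\epsilon/4$, induction on $j$ yields
$$e_h^{j_\star}\le\frac\epsilon{4H}+C\sum_{j=1}^{j_\star}\Big(\widehat\sigma_{j,h}\sqrt{u_h^j}+H^2u_h^j\Big). \tag{9}$$

**Step 3: each phase halves the error.** We need two facts about any supersolution under any policy.

First, telescoping shows that the conditional expectation of $\sum_{i\ge h}e_i$, given the history through $x_h$, is at most $Q_h(x_h)\le1$.

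Second, $\mathbb E^\pi\sum_h\mathsf{Var}_hV_{h+1}\le1$. To see this, let $f(y)=2y-y^2$, which increases on $[0,1]$. Then
$$\mathsf{Var}_hV_{h+1}=f(P_hV_{h+1})-P_hf(V_{h+1})\le f(V_h)-P_hf(V_{h+1}),$$
and the right side telescopes.

Now fix $\pi$. Put $U_h=\sum_{j=0}^{j_\star}u_h^j$ and $\omega=\mathbb E^\pi\min\{1,\sum_hU_h/\theta\}$. Lemma 5(b) and (7) give
$$\omega\lesssim L\kappa\big(\epsilon+\mathsf{gap}(\pi)\big)=c_0\big(\epsilon+\mathsf{gap}(\pi)\big).$$
Let $\tau$ be the first $h$ with $\sum_{i\le h}U_i>\theta$, and let $\tau=H+1$ if there is none. Then $\mathbb P^\pi(\tau\le H)\le\omega$ and $\mathbb E^\pi\sum_{h<\tau}U_h\le\theta\omega$. By (8), the second fact and $H\theta\le1$,
$$\mathbb E^\pi\sum_{h<\tau}\sum_j\widehat\sigma^2_{j,h}\lesssim L .$$

Apply the first fact from time $\tau$ on. Before time $\tau$, apply (9) and the Cauchy-Schwarz inequality. This gives
$$\mathbb E^\pi\sum_he_h^{j_\star}\le\omega+\frac\epsilon4+C\sqrt{L\theta\omega}+CH^2\theta\omega\le\frac\epsilon4+C'c_0\big(\epsilon+\mathsf{gap}(\pi)\big),$$
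where we used $L\theta\le c_0\epsilon$ and $H^2\theta\le1$. For $c_0\le1/(4C')$, the new $Q$ is $(\epsilon/2)$-accurate. This completes the induction.

**Step 4: summing the regret.** By (7), Lemma 5(a) and $\alpha\le2\alpha_t$, we have $\mathsf{gap}(\pi^t)\lesssim L^2\alpha_t$.

A call to Explore runs $\pi^t$ for $LN_t+O(HL^2m_t)\lesssim LN_t$ episodes. Its regret is therefore at most a constant times
$$\sum_tLN_t\cdot L^2\alpha_t\lesssim\frac{RDL^3}\theta\lesssim\frac{D\iota HL^4}\theta .$$
Each of the steps (a), (c) and (d) runs a mixture $\bar\pi$ for $O(\iota n)=O(L\sum_tN_t)$ episodes, so it obeys the same bound. The regret of a phase is thus at most a constant times
$$\frac{D\iota HL^5}\theta\lesssim\frac{D\iota HL^6}\epsilon+D\iota H^3L^8 . \tag{10}$$

The first phase that is not executed would have length $O(D\iota HL^2/(\theta\alpha))$. Fewer episodes than this remain, and the greedy policy has gap at most $2\epsilon$. So (10) also bounds the regret of the remaining episodes.

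If no phase is executed, (10) with $\epsilon=1$ proves the claim. Otherwise, let $\epsilon_\star$ belong to the last executed phase. By (5), $K\gtrsim D\iota HL^3/\epsilon_\star^2$. Summing (10) over at most $L$ phases gives regret
$$O\Big(\sqrt{D\iota HKL^9}+D\iota H^3L^9\Big).$$
Multiplying by $H$ restores the original scale and proves Theorem 1. ∎

## 5 Discussion

Up to factors of the horizon, the sample size needed for optimal regret is linear in the effective dimension times $\log A$. The same fact yields the kernel bandit rate for kernel MDPs. Two questions remain open.

- **Horizon dependence.** Our burn-in cost scales as $H^5$, while the minimax rate is nontrivial from order $H$. We do not know whether linear MDPs admit minimax regret at every sample size.
- **Adversarial initial states.** We replay designs, which requires a fixed initial distribution. The analysis does not cover initial states chosen by an adversary.

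## Appendix A. Concentration

### A.1 A dimension-free matrix Chernoff bound

**Lemma 6.** *Let $\varphi_1,\dots,\varphi_N$ be independent random vectors with $N\le K$ and $\|\varphi_i\|^2_{\Lambda^{-1}}\le\theta$, for a fixed $\Lambda\succ0$. Put $\Sigma=\sum_i\varphi_i\varphi_i^\top$ and $M=\mathbb E\Sigma$. It is likely that*
$$\tfrac12M-\theta L\Lambda\preceq\Sigma\preceq2M+\theta L\Lambda .$$

*Proof.* Let $X_i=\theta^{-1}\Lambda^{-1/2}\varphi_i\varphi_i^\top\Lambda^{-1/2}$, so that $X_i\succeq0$ and $\operatorname{tr}X_i\le1$. For $s=\pm1$ we have $\log\mathbb Ee^{sX_i}\preceq(e^s-1)\mathbb EX_i$.

Independent self-adjoint matrices $Z_i$ satisfy $\mathbb E\operatorname{tr}e^{\sum Z_i}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{Z_i}}$ (Tropp, 2012, Lemma 3.4). Apply this to the matrices $sX_i$ and one deterministic summand. Then $Z=\sum_i(sX_i-(e^s-1)\mathbb EX_i)$ has $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}I$. As in Hsu et al. (2012), it follows that
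$$\mathbb E\operatorname{tr}(e^Z-I-Z)\le-\mathbb E\operatorname{tr}Z\le N .$$
Markov's inequality gives $\mathbb P(\lambda_{\max}(Z)\ge L)\le N/(e^L-1-L)$. The two signs of $s$ give the two inequalities. ∎

### A.2 Proof of Lemma 2

In one group, the variance of $\langle\phi,\widehat w\rangle$ is at most $\sigma^2\big(\|\phi\|^2_{\widehat\Lambda^{-1}}-\xi\|\widehat\Lambda^{-1}\phi\|^2\big)$. Its squared bias is $\xi^2\langle\widehat\Lambda^{-1}\phi,w\rangle^2\le\sigma^2\xi\|\widehat\Lambda^{-1}\phi\|^2$. So the mean squared error is at most $\sigma^2\|\phi\|^2_{\widehat\Lambda^{-1}}$, and the group's interval misses $f(x)$ with probability at most $1/16$.

By Hoeffding's inequality, at least $7/8$ of the intervals contain $f(x)$ with probability at least $1-e^{-k}$. In that case, at least $5/8$ of the groups both contain $f(x)$ and have norm at most $\ell(x)$. Their endpoints satisfy (4), so the medians do too. ∎

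## Appendix B. Proof of Lemma 1

Let $\mathcal M$ satisfy Assumption 1. Put $N=\lceil e^{L/5}\rceil$, $\lambda=N^{-1/4}$ and $f_h(x,s')=\langle\phi(x),\psi_h(s')\rangle\in[0,B]$.

**A random finite MDP.** Let $\nu_0=\rho$. For $0\le h\le H$, draw $z_{h,1},\dots,z_{h,N}$ independently from $\nu_h$. For $h\ge1$, put $\bar f_h(x)=\frac1N\sum_if_h(x,z_{h,i})$. We have $\langle\phi(x),\nu_h[\psi_h]\rangle=1$ for all $x$, and the empirical mean of $\psi_h$ has mean squared error at most $B^2/N$. Hence $\sup_{h,x}|\bar f_h(x)-1|\le\lambda$, except with probability $HB^2/\sqrt N$.

On this event, define $\mathcal M_z$ as follows. Its states are the pairs $(h,i)$. State $(h,i)$ is displayed to the learner as $z_{h,i}$ and inherits its features and rewards. The initial state is uniform on $\{(0,i)\}_i$, and
$$\widetilde P_h\big((h,i)\mid x\big)=\frac{(1-\lambda)f_h(x,z_{h,i})}N+\mathbb 1\{i=1\}\big(1-(1-\lambda)\bar f_h(x)\big).$$
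This is a probability kernel. It satisfies (3), since its two terms contribute norms at most $B$ and $2B$. It has at most $e^{L/4}$ states, and its effective dimension is at most that of $\mathcal M$.

**Coupling.** Consider $K$ episodes of the learner followed by $K$ episodes of the optimal policy of $\mathcal M$. Draw initial indices uniformly. To generate a transition from $x$ at step $h$, repeatedly propose a uniform index $i$ and accept it with probability $f_h(x,z_{h,i})/B$.

Given $z$, the accepted index has law $f_h(x,z_{h,i})/(N\bar f_h(x))$. This is within total variation $2\lambda$ of $\widetilde P_h(\cdot\mid x)$.

Without conditioning on $z$, the proposals are fresh draws from $\nu_h$ until an index is repeated. Up to that moment the procedure is exact rejection sampling in $\mathcal M$. Exact rejection sampling uses $O(KHB)$ proposals in expectation, so it exceeds $N^{1/4}$ proposals with probability $O(KHB\lambda)$. A repetition among $N^{1/4}$ proposals has probability at most $N^{-1/2}$.

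The experiment in $\mathcal M$ and the experiment in the random MDP $\mathcal M_z$ are therefore within total variation $O(KHB^2\lambda)\le\delta/4$.

**Transfer.** Let $Z$ be the total reward of the last $K$ episodes minus that of the first $K$, on the original scale. By the Azuma-Hoeffding inequality, each of the following fails with probability at most $\delta/4$:

- in $\mathcal M_z$, $\ Z\le\mathsf{Regret}(K)+CH\sqrt{KL}$;
- in $\mathcal M$, $\ \mathsf{Regret}(K)\le Z+CH\sqrt{KL}$.

The extra terms are absorbed by the bound in Theorem 1. The four failure probabilities sum to at most $\delta$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

Write $\mu=\mu_h$ and $\mathsf{Var}=\mathsf{Var}_hY$. Since $Y\in[0,1]$, we have $\mathsf{Var}_h(Y^2)\le4\mathsf{Var}$. So Lemma 2 applies in stage $j$ whenever $v_j\ge\mathsf{Var}$ at the sampled pairs.

**Step 1: bad pairs are rare.** Call $x$ *bad at stage $j$* if (4) fails at $x$ for $Y$ or $Y^2$ in that stage. If $x$ is not bad before stage $j$, then $v_j(x)\ge\mathsf{Var}(x)$.

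Let $\mathcal G_j$ be the event that, for each $i\le j$, no pair sampled in stage $i$ was bad before stage $i$. This event is determined by the earlier stages and the pairs of stage $j$. Lemma 2 therefore gives $\mathbb P(x\text{ is bad at stage }j,\ \mathcal G_j)\le2e^{-L}$.

Each stage's pairs are independent of the earlier stages, and there are at most $K$ pairs in all. Hence $\mathbb P(\mathcal G_L^c)\le2K(L+1)e^{-L}$. A fixed $x$ is thus bad at some stage with probability at most $2(K+1)(L+1)e^{-L}\le e^{-L/2}$. This proves (a).

By Markov's inequality, with probability at least $1-e^{-L/4}$, the pairs that are ever bad have $\mu$-mass at most $e^{-L/4}\le D/m$.

**Step 2: on-policy widths.** Fix a stage and a group, and put $u=\|\phi\|^2_{\widehat\Lambda^{-1}}/v_j$. Add one independent episode to the group, representing episodes that quit by zero vectors. Call the enlarged operator $\Lambda_+$.

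The leverage of the new sample in $\Lambda_+$ is $u/(1+u)$. Since $v_j\ge D/m$, (6) shows that the $m+1$ leverages sum to
$$\operatorname{tr}\big(\Lambda_+^{-1}(\Lambda_+-\xi I)\big)\le\log\det(\Lambda_+/\xi)\le\Gamma(HK/\xi)\le D .$$
By exchangeability, $\mathbb E\,\mu[\min\{1,u\}]\le2D/m$.

By the inequalities of Markov and Hoeffding, with probability at least $1-e^{-L}$, at least $7/8$ of the groups have $\mu[\min\{1,u\}]\le32D/m$. At every $x$, at least $1/8$ of all groups have this property and also have norm at least $\ell(x)$. So $\lambda_j=\min\{1,\ell^2/v_j\}$ satisfies $\mu[\lambda_j]\le256D/m$.

**Step 3: the weights converge.** At a pair that is never bad, (4) gives $v_{j+1}\le\mathsf{Var}+D/m+48\ell$. Either $\ell=\sqrt{v_j\lambda_j}$, or $\lambda_j=1\ge v_{j+1}$. In both cases,
$$v_{j+1}\le\mathsf{Var}+D/m+v_j/2+C\lambda_j .$$
Integrating and iterating gives $\mu[v_L]\lesssim\mu[\mathsf{Var}]+D/m$.

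At a pair that is never bad, $|\widehat Y-P_hY|\le16\sqrt{v_L\lambda_L}+\lambda_L$. Elsewhere the error is at most $1$. The Cauchy-Schwarz inequality now proves (b). ∎

### C.2 Proof of Lemma 4

Fix $h$ and number the updates of $\Lambda_h$ by $k=1,\dots,RL$. Let $\Lambda_k,u_k,b_k$ be the values after update $k$. Let $\varphi_k$ be the feature used in that update, and let $M_k$ be the conditional mean of $\Lambda_k-\Lambda_{k-1}$. Put $\bar\Lambda_k=\xi I+\sum_{i\le k}M_i$.

We have $\|\varphi_k\|^2_{\Lambda_{k-1}^{-1}}=\theta b_{k-1}\le\theta$. Lemma 6 therefore gives
$$\tfrac12M_k-\frac{\theta L}\iota\Lambda_{k-1}\preceq\Lambda_k-\Lambda_{k-1}\preceq2M_k+\frac{\theta L}\iota\Lambda_{k-1}.$$
By (6), $RL\cdot\theta L/\iota\le5c_0\le1/2$. Summing over the updates yields
$$\tfrac13\bar\Lambda_k\preceq\Lambda_k\preceq4\bar\Lambda_k . \tag{11}$$

**(a)** By (11), concavity of $\log\det$, and $\operatorname{}n\le K$, $v_h\ge1/H$,
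$$\sum_k\operatorname{tr}(\Lambda_k^{-1}M_k)\le3\sum_k\operatorname{tr}(\bar\Lambda_k^{-1}M_k)\le3\log\det(\bar\Lambda_{RL}/\xi)\le3\Gamma(HK/\xi)\le3D .$$

For each $x$, the quantity $\theta+u_k(x)$ is non-increasing in $k$ and lies in $[\theta,\theta+H/\xi]\subseteq[\theta,2^L\theta]$. So some update $k$ in round $t$ has $\theta+u_{k-1}\le2(\theta+u_k)$ at $x$. For this update,
$$\|\varphi_k(x)\|^2_{\Lambda_k^{-1}}=\frac{\theta u_k}{\theta+u_{k-1}}\ge\frac\theta2b_k(x)\ge\frac\theta2b_h^t(x).$$
Round $t$ thus contributes at least $\frac{N_t\theta}{2\iota}\mu_h^t[b_h^t]$ to the sum of traces. This proves (a).

**(b)** View $\bar\pi$ as choosing an update $k$ with probability proportional to its number of episodes. Let $\Lambda$ and $\bar\Lambda$ be the final operators. Then $\phi\phi^\top/v_h\succeq\varphi_k\varphi_k^\top$ and $\|\varphi_k\|^2_{\Lambda^{-1}}\le\theta$. The mean of $\varphi_k\varphi_k^\top$ in one episode is $(\bar\Lambda-\xi I)/n$.

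For a group of $\lceil n/q\rceil$ episodes with $q\in\{1,H\}$, Lemma 6 and (11) give
$$\widehat\Lambda\succeq\xi I+\frac{\bar\Lambda-\xi I}{2q}-\theta L\Lambda\succeq\Big(\frac1{8q}-\theta L\Big)\Lambda\succeq\frac\Lambda{16q}.\qquad∎$$

## Appendix D. Proof of Lemma 5

### D.1 Approximate optimism

Say that round $t$ *fails* at $(h,x)$ if $\widehat Y_h^t(x)<P_hY_{h+1}^t(x)$. By Lemma 3(a), a fixed $(h,x)$ sees $\iota$ or more failures with probability at most $(Re^{-L/2})^\iota\le e^{-\iota}$. So it is likely that every $(h,x)$ sees fewer than $\iota$ failures.

Define $T_h^t=b_h^t+(1-b_h^t)P_h\Phi_{h+1}^t$, where $b_h^0$ is the initial bonus. We claim that
$$P_h\Phi_{h+1}^t\le T_h^t\le e^{1/H}W_h^t\qquad\text{for all }t,h. \tag{12}$$
The first inequality holds because $\Phi^t_{h+1}\le1$.

For the second, fix $(h,x)$ and put $\widetilde T=b^t+(1-b^t)PY^t$. Since $b^t\le b^{t-1}$ and $Y^t\le\Phi^{t-1}\le1$,
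$$\widetilde T\le T^{t-1},\qquad T^t\le(1-\eta)T^{t-1}+\eta\widetilde T\le T^{t-1}.$$
Since $z^t\le1$ and $g\ge0$, the update rule gives
$$W^t\ge(1-\eta)W^{t-1}+\eta\min\{W^{t-1},\ b^t+\widehat Y^t\}.$$

Suppose that $W^{t-1}\ge aT^{t-1}$ with $a\le1$.

- If round $t$ does not fail, the minimum is at least $a\widetilde T$, so $W^t\ge aT^t$.
- If round $t$ fails, we still have $W^t\ge(1-\eta)aT^t$.

Initially $W^0\ge1\ge T^0$. Since $(1-\eta)^\iota\ge e^{-1/H}$, (12) follows.

### D.2 One round of exploration

Fix a round $t$. In this subsection, $G,\Phi,W$ denote the values before the round, and $b,z,Y,\widehat Y,\mu_h,\pi$ belong to round $t$. Put
$$\bar\Phi=\rho[\Phi_1],\qquad \mathrm{err}_h=|\widehat Y_h-P_hY_{h+1}|,\qquad \mathcal E=\sum_h\mu_h[\mathrm{err}_h].$$
Write $\pi f(s)=\sum_a\pi_h(a\mid s)f(s,a)$. Then
$$\mu_1[f]=\rho[\pi f],\qquad \mu_{h+1}[f]=\mu_h[P_h\pi f]. \tag{13}$$

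Let $q_h(a\mid s)=G_h(s,a)^p/(A\Phi_h(s)^p)$, which is a probability distribution on $\mathcal A$. The definition (2) says that
$$\pi_h(a\mid s)\,W_h(s,a)=\Phi_h(s)\,q_h(a\mid s). \tag{14}$$
In particular $\pi W_h=\Phi_h$. By (12) and (13), $\mu_h[W_h]\le e\bar\Phi$ for all $h$.

**Step 1: the cost of the policy.** Let $F(y)=y\log(2e/y)$, with $F(0)=0$. This function is concave and increasing on $[0,2]$. By (14),
$$\pi F(W_h)=F(\Phi_h)+\Phi_h\sum_aq_h\log\frac{\Phi_h}{G_h}-\pi\Big(W_h\log\frac{W_h}{G_h}\Big).$$
The middle sum is $-1/p$ times the relative entropy of $q_h$ with respect to the uniform distribution, so it is nonpositive. Also $W\log(W/G)\ge W-G=\kappa g$. Hence $\pi\big(F(W_h)+\kappa g_h\big)\le F(\Phi_h)$.

Concavity and (12) give $P_hF(\Phi_{h+1})\le F(P_h\Phi_{h+1})\le e^{1/H}F(W_h)$. Chain these two inequalities using (13). Since $g_h=0$ after quitting,
$$\kappa\,\mathbb E^{\pi^t}\sum_hg_h=\kappa\sum_h\mu_h[g_h]\le eF(\bar\Phi). \tag{15}$$

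**Step 2: progress reaches the initial state.** For $y\in[0,1]$, define
$$\chi(y)=\frac{(1-\eta+\eta y)^p-(1-\eta)^p}{1-(1-\eta)^p}.$$
This function is convex with $\chi(0)=0$. Because $\eta p=1$, it satisfies $1/e\le\chi'\le2$.

Let $\zeta_h=Y_h/\Phi_h\in[0,1]$. The definition of the power mean gives
$$(1-\eta+\eta\zeta_h)^p=\sum_aq_h\,(1-\eta+\eta z_h)^p,$$
that is, $\chi(\zeta_h)=\sum_aq_h\chi(z_h)$. Put $\Psi_h=\Phi_h\chi(\zeta_h)$ and $\Psi_{H+1}=0$. By (14), Jensen's inequality and $\chi'\ge1/e$,
$$\Psi_h=\pi\big(W_h\chi(z_h)\big),\qquad \pi(W_hz_h)\le Y_h\le e\Psi_h . \tag{16}$$

Let $\bar z=e^{-1/H}P_hY_{h+1}/W_h$. This is the integral of $\zeta_{h+1}$ against the weights $e^{-1/H}P_h(s'\mid x)\Phi_{h+1}(s')/W_h(x)$. By (12) these weights sum to at most one. Hence $\bar z\le1$, and Jensen's inequality gives $W_h\chi(\bar z)\le P_h\Psi_{h+1}$.

Moreover, $W_h(z_h-\bar z)\le b_h+\mathrm{err}_h+P_hY_{h+1}/H$. Since $\chi'\le2$,
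$$W_h\chi(z_h)\le\Big(1+\frac{2e}H\Big)P_h\Psi_{h+1}+2(b_h+\mathrm{err}_h).$$
Chaining with (13) and (16) gives
$$\rho[Y_1]\le C_1\Big(\sum_h\mu_h[b_h]+\mathcal E\Big),\qquad C_1=2e^{2e+1}. \tag{17}$$

**Step 3: the total evaluation error.** Let $f(y)=4y-y^2$. On $[0,2]$ it is concave, increasing and $4$-Lipschitz, with $f(0)=0$. We have
$$\mathsf{Var}_hY_{h+1}=f(P_hY_{h+1})-P_hf(Y_{h+1}).$$
Since $W_hz_h=\min\{W_h,b_h+\widehat Y_h\}$ and $P_hY_{h+1}\le e^{1/H}W_h$,
$$f(P_hY_{h+1})\le f(W_hz_h)+4\Big(\frac{2W_h}H+\mathrm{err}_h\Big).$$
By (16) and concavity, $\pi f(W_hz_h)\le f(Y_h)$. Telescoping with (13) gives
$$\sum_h\mu_h[\mathsf{Var}_hY_{h+1}]\le4\bar\Phi+8e\bar\Phi+4\mathcal E .$$
Lemma 3(b) and the Cauchy-Schwarz inequality then yield $\mathcal E\lesssim\sqrt{(\bar\Phi+\mathcal E)DH/m_t}+DH/m_t$. Solving for $\mathcal E$ and using $DH/m_t\le\alpha_t/C_0$, we obtain
$$\mathcal E\lesssim\sqrt{\bar\Phi\,\alpha_t/C_0}+\alpha_t/C_0 . \tag{18}$$

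### D.3 Geometric contraction

We show by induction that $y_t=\rho[\Phi_1^t]/\alpha_t\le2$. Initially $y_0=1$.

If $y_{t-1}\le2$, then (18) gives $C_1\mathcal E\le\alpha_{t-1}/2$ for large $C_0$. Since $\Phi_1^t=(1-\eta)\Phi_1^{t-1}+\eta Y_1^t$, inequality (17) implies
$$y_t\le\frac{(1-\eta)y_{t-1}+\eta/2}{1-\eta/2}+\frac{C_1\eta}{\alpha_t}\sum_h\mu_h^t[b_h^t].$$
The first term is a convex combination of $y_{t-1}$ and $1$. Also $1/\alpha_t\le\theta N_t/(C_0D)$. Iterating and applying Lemma 4(a),
$$y_t\le1+\frac{C_1\eta\theta}{C_0D}\cdot H\cdot\frac{6D\iota}\theta=1+\frac{3C_1}{C_0}\le2 .$$

Substituting $\bar\Phi\le2\alpha_{t-1}$ into (15) proves part (a), because $\log(e/\alpha_{t-1})\le L$.

### D.4 Coverage of every policy

Use the functions at the end of round $R$. Since $G_h\le A^{1/p}\Phi_h\le e^{1/H}\Phi_h$, inequality (12) gives
$$b_h+(1-b_h)P_h\Phi_{h+1}\le e^{2/H}(\Phi_h+\kappa g_h).$$
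Along a trajectory of any policy $\pi$, multiply this by $e^{-2h/H}\prod_{i<h}(1-b_i)$, take expectations and sum over $h$. The terms involving $\Phi$ telescope, which leaves
$$e^{-2}\,\mathbb E^\pi\Big[1-\prod_h(1-b_h)\Big]\le\rho[\Phi_1]+\kappa\,\mathbb E^\pi\sum_hg_h\le2\alpha+\kappa\,\mathbb E^\pi\sum_hg_h .$$
Finally, $\prod_h(1-b_h)^{-1}=\prod_h(1+u_h/\theta)\ge1+\sum_hu_h/\theta$. Therefore
$$1-\prod_h(1-b_h)\ge\tfrac12\min\Big\{1,\sum_h\frac{u_h}\theta\Big\},$$
which proves part (b). ∎

## Appendix E. Proof of the inequalities (1)

The first inequality follows from $\log(1+ay)\le a\log(1+y)$. The third holds because each eigenvalue of the sum is at most $N$.

For the second, let $\phi_1,\dots,\phi_n$ be i.i.d. from a finitely supported distribution on features, with second moment $\Sigma$. Put $\Lambda_i=I+\sum_{j\le i}\phi_j\phi_j^\top$. Using $\log(1+y)\ge y/2$ on $[0,1]$ and the operator convexity of the inverse,
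$$2\gamma_n\ge\sum_{i=1}^n\mathbb E\log\big(1+\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\big)\ge\frac12\sum_{i=1}^n\operatorname{tr}\big(\Sigma(I+(i-1)\Sigma)^{-1}\big)\ge\frac12\log\det(I+n\Sigma).$$
Taking the supremum over the distribution completes the proof. ∎
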